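# TESTING SHAPE CONSTRAINTS BY RESAMPLING FROM THE CONSTRAINED FIT: A CRITERION FOR FAILURE AND A CORRECTION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Shape constraints are often tested by resampling from the constrained fit. We first study this practice in a Gaussian model with known variance, where the null hypothesis is an arbitrary closed convex cone. At the vertex of the cone, let $\delta$ be the mean of the squared-distance statistic and $\beta$ the squared norm of the bias of the constrained estimator. When $\delta\to\infty$, the rejection probability at the vertex tends to the nominal level if and only if $\beta/\sqrt\delta\to0$, and to one if and only if $\beta/\sqrt\delta\to\infty$. Multiplying the resampled errors by $\sqrt3$ and doubling the $P$ value controls the level in finite samples for every closed convex null hypothesis, and no smaller multiplier does so. We then treat the constraint-weighted test of Du, Parmeter, and Racine (2013), for errors with all moments finite and smoothers of effective dimension polynomially below $n^{1/3}$. Under their own assumptions, and with any number of predictors, their test of monotonicity can reject a constant regression function with probability tending to one. With regression splines and monotonicity in every coordinate, it is asymptotically exact at a constant if and only if there are at most three predictors. An inflated version controls the level when the smoothing bias is negligible.

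*Key words and phrases:* Bootstrap, convex cone, data tilting, hypothesis testing, nonparametric regression, shape restrictions.

## 1. Introduction

An analyst who imposes monotonicity or concavity on a regression function usually also wants to know whether the data agree. A natural approach is to measure how far the data must be moved to satisfy the constraints, and to calibrate that distance by resampling from the constrained fit.

Hall and Huang (2001) enforced monotonicity by reweighting the observations. Hall et al. (2001) and Carroll, Delaigle, and Hall (2011) built bootstrap tests on such weights. Du, Parmeter, and Racine (2013), henceforth DPR, extended the estimator and the test to several predictors and several constraints; see Parmeter et al. (2014) for an application of the estimator. The argument DPR give for their bootstrap concerns its power, and they list its asymptotic behavior as a problem for future work.

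The bootstrap is known to be delicate under inequality constraints. Andrews (2000) showed that it is inconsistent on the boundary of a parameter space, and Fang and Santos (2019) traced such failures to the nonlinearity of a directional derivative. Related results appear in Sen, Banerjee, and Woodroofe (2010) and Cavaliere, Georgiev, and Zanelli (2026).

The closest work to ours is Drton and Williams (2011). They showed that the bootstrap likelihood ratio test is anticonservative at the vertex of a convex cone, and computed its size in two-dimensional examples. Nonparametric problems produce cones of growing dimension. For these, Goldstein, Nourdin, and Peccati (2017) and Han, Sen, and Shen (2022) obtained normal approximations to the test statistic. These results do not say when the bootstrap error is negligible. Valid alternatives include the test of Fang and Seo (2021), which shrinks the constrained fit by a tuning parameter, and the conditional test of Cox and Shi (2023) for finitely many linear inequalities.

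In this paper, we determine the order of the bootstrap error at the vertex of every closed convex cone in the Gaussian model. The bootstrap distribution is essentially the true null distribution shifted to the left. Within universal constants, the shift equals the squared norm of the bias of the constrained estimator. We also give a correction that is valid at every point of every closed convex null hypothesis in that model, and we find the smallest multiplier for which it works.

We then transfer these results to the DPR procedure, with its data-dependent metric and residual resampling. This yields the null distribution of their statistic at a constant regression function. It also shows that their test can have asymptotic size one, and it provides a replacement computed by the same kind of quadratic program.

Section 2 describes the procedures, and Section 3 states the general results. Section 4 applies them to spline and kernel estimators, and Section 5 discusses their scope. The proofs are in the Supplementary Material that follows the references.

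## 2. Tests Based on a Constrained Fit

### 2.1. The constraint-weighted test

Let $Y_i=g(\mathbf X_i)+\varepsilon_i$, $i=1,\dots,n$, with $\mathbf X_i\in[0,1]^r$. We condition on the design throughout. A linear smoother with weights $p$ has the form $\hat g(\mathbf x|p)=\sum_ip_iA_i(\mathbf x)Y_i$, and $p_i=1/n$ gives the unconstrained estimator.

Write the constraints as $g^{\mathcal D}\ge0$, where each of the $q$ entries of $g^{\mathcal D}$ is a fixed linear combination of $g$ and its partial derivatives. They are imposed on a set $\mathcal G$, finite or not. The DPR weights $\hat p$ solve

$$\min_p\ D(p)=\sum_i(p_i-n^{-1})^2\quad\text{s.t.}\quad\sum_ip_i=1,\qquad\hat g^{\mathcal D}(\mathbf x|p)\ge0\ \ (\mathbf x\in\mathcal G).\tag{2.1}$$

Products of vectors are taken coordinatewise. The shape constraints say that $npY$ lies in the closed convex cone

$$C=\Big\{z\in\mathbb R^n:\ \sum_iA_i^{\mathcal D}(\mathbf x)z_i\ge0\ \text{ for all }\mathbf x\in\mathcal G\Big\}.\tag{2.2}$$

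Let $\hat z=n\hat pY$ be the reweighted data and $W_{ij}=A_j(\mathbf X_i)/n$ the smoother matrix. The constrained fitted values are $W\hat z$.

A resample is $Y^*=W\hat z+\varepsilon^*$, where the $\varepsilon_i^*$ are drawn with replacement from the centered residuals. Solving (2.1) for $Y^*$ gives $p^*$. The test rejects when $D(\hat p)>0$ and

$$P\{D(p^*)>D(\hat p)\mid Y\}<\alpha.$$

We fix $\alpha\in(0,1/2)$ and write $\pi_n$ for the rejection probability. In all our results the programs are feasible with probability tending to one.

### 2.2. The Gaussian counterpart

Let $C$ be any closed convex cone in a Euclidean space, other than the whole space, and let $C^\circ$ be its polar cone. Write $u(y)$ and $v(y)$ for the projections of $y$ onto $C$ and $C^\circ$. Moreau's decomposition gives $y=u(y)+v(y)$ and $\langle u(y),v(y)\rangle=0$. The distance from $y$ to $C$ is $d(y)=\|v(y)\|$.

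Let $\xi$ and $\xi'$ be independent standard normal vectors. We observe $Y=\theta+\xi$ and test $\theta\in C$. At the vertex $\theta=0$, put

$$T=d(\xi)^2,\qquad T'=d(\xi')^2,\qquad T^*=d\{\kappa u(\xi)+\xi'\}^2,\qquad 0\le\kappa\le1.$$

Here $T$ is the statistic, $T'$ is an ideal resample, and $T^*$ is the actual resample. The usual bootstrap has $\kappa=1$, and smaller values shrink the fit as in Fang and Seo (2021). The test rejects when $T>0$ and $P(T^*>T\mid\xi)<\alpha$. Define

$$\delta=ET,\qquad\tau^2=\operatorname{var}T,\qquad\beta=\|Eu(\xi)\|^2,\qquad\Gamma=E(T'-T^*).$$

We use the following result of Goldstein, Nourdin, and Peccati (2017). For every cone, $2\delta\le\tau^2\le4\delta$, and along any sequence of cones with $\delta\to\infty$,

$$(T-\delta)/\tau\to N(0,1)\quad\text{in distribution.}\tag{2.3}$$

### 2.3. An inflated bootstrap

In the Gaussian model, let $\hat\theta$ be the projection of $Y$ onto $C$, and set

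$$\hat P_\lambda=P\{d(\hat\theta+\lambda\xi')\ge d(Y)\mid Y\}.$$

This definition makes sense for any nonempty closed convex set $C$.

For the regression problem, let $\hat\sigma$ estimate the error standard deviation. Let $D_\lambda^*$ be the minimum of $D(p)$ subject to

$$\sum_ip_i=1,\qquad\hat z+(np-\mathbf 1)Y+\lambda\hat\sigma\xi'\in C.\tag{2.4}$$

This is program (2.1) with the same constraint matrix and a new right-hand side. In this case set $\hat P_\lambda=P\{D^*_\lambda\ge D(\hat p)\mid Y\}$. In both settings the *inflated test* rejects when $\hat P_\lambda\le\alpha/2$.

## 3. Theoretical Properties of the Tests

### 3.1. The bootstrap error for an arbitrary cone

Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 1.** *Consider the Gaussian model of Section 2.2 at $\theta=0$.*

(i) *For every cone and every $\kappa\in[0,1]$, we have $T^*\le T'$ and*

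$$\kappa\beta/3\le\Gamma\le2\kappa\beta,\qquad\operatorname{var}(T'-T^*)\le48\kappa\beta.$$

(ii) *Along any sequence of cones and values of $\kappa$ with $\delta\to\infty$, the rejection probability is $\Phi(\Gamma/\tau-z_\alpha)+o(1)$. It tends to $\alpha$ if and only if $\kappa\beta/\sqrt\delta\to0$, and to one if and only if $\kappa\beta/\sqrt\delta\to\infty$.*

No condition is placed on the number of constraints or on the angles between them. The main step of the proof shows that $u(\xi)$ is within mean squared distance $2\beta$ of a linear function of $\xi$. Thus the bias of a conic projection controls all of its nonlinearity.

For the orthant in $\mathbb R^k$, $\delta=k/2$ and $\beta=k/(2\pi)$. The usual bootstrap therefore rejects with probability tending to one. Shrinkage restores the level at the vertex exactly when $\kappa=o(k^{-1/2})$.

### 3.2. Validity of the inflated bootstrap

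**Theorem 2.** *Consider the Gaussian model $Y=\theta+\xi$.*

(i) *If $\lambda\ge\sqrt3$, then $P_\theta(\hat P_\lambda\le\alpha/2)\le\alpha$ for every closed convex set $C$, in every dimension, and for every $\theta\in C$.*

(ii) *If $0<\lambda<\sqrt3$, there is a sequence of closed convex cones for which $\hat P_\lambda\to0$ in probability at $\theta=0$.*

By part (ii), no fixed adjustment of the nominal level can compensate for a multiplier below $\sqrt3$. The proof of part (i) uses an exchangeable pair, in the spirit of Besag and Clifford (1989). Its factor of two parallels the bound of Meng (1994) for posterior predictive $P$ values.

### 3.3. Asymptotic properties of $D(\hat p)$

We return to the regression problem. From now on $\delta$, $\tau$, $\beta$, and $\Gamma$ refer to the cone (2.2), with $\kappa=1$.

**Assumption A1.** *The errors are independent draws from a fixed distribution with mean zero, variance $\sigma^2>0$, and finite moments of all orders.*

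**Assumption A2.** *The cone $C$ is not $\mathbb R^n$. There are an orthogonal projection matrix $\Pi$ of rank $N$ and a number $\Lambda$, both depending on $n$, such that the following hold for large $n$.*

(i) *$W\mathbf 1=\mathbf 1$, and the operator norm of $W$ is bounded.*

(ii) *$\|(I-\Pi)v\|+\|(I-\Pi)W^Tv\|\le n^{-2}\|v\|$ for all $v\in C^\circ$.*

(iii) *The diagonal entries of $\Pi$ and $WW^T$ are at most $\Lambda$, and $N^2\Lambda=O(n^{-a})$ for some $a>0$.*

Here $N$ is an effective dimension and $\Lambda$ bounds the leverage. Necessarily $\Lambda\ge N/n$, so $N^3=o(n)$. Assumption A2 is verified for each estimator in Section 4.

**Theorem 3.** *Suppose that A1 and A2 hold and that $g\equiv\mu$ is a constant with $g^{\mathcal D}=0$ and $\pm\mu\mathbf 1\in C$. Put $s^2=\mu^2+\sigma^2$.*

(i) *On an enlarged probability space there are standard normal vectors $\xi,\xi'\in\mathbb R^n$ such that*

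$$\frac{sn}{\sigma}D(\hat p)^{1/2}=d(\xi)+o_p(1),\qquad\frac{sn}{\sigma}D(p^*)^{1/2}=d\{Wu(\xi)+\xi'\}+o_p(1).$$

*Given $(Y,\xi)$, the resample has its bootstrap distribution and $\xi'$ is standard normal.*

(ii) *If $\delta\to\infty$, then $\{s^2n^2D(\hat p)/\sigma^2-\delta\}/\tau\to N(0,1)$ in distribution.*

(iii) *If $\delta\to\infty$ and the smoother is a least squares series estimator, then $\pi_n=\Phi(\Gamma/\tau-z_\alpha)+o(1)$. Hence $\pi_n\to\alpha$ if and only if $\beta/\sqrt\delta\to0$, and $\pi_n\to1$ if and only if $\beta/\sqrt\delta\to\infty$.*

When $g^{\mathcal D}=0$, the condition $\pm\mu\mathbf 1\in C$ holds for every smoother that reproduces constants. The chi-squared approximation in Theorem 3 of DPR is unavailable at such a null, because its normalization divides by a sum of values of $g^{\mathcal D}$.

The next result allows nonconstant regression functions.

**Theorem 4.** *Suppose that A1 and A2 hold. Let $g=g_n$ be any uniformly bounded sequence of regression functions, and put $\theta=(g(\mathbf X_i))_{i\le n}$. Suppose that $\hat\sigma\to\sigma$ in probability, and fix $\lambda>\sqrt3$.*

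(i) *If $d(\theta)\to0$, the inflated test based on (2.4) rejects with probability at most $\alpha+o(1)$.*

(ii) *If $d(\theta)/\sqrt\delta\to\infty$, it rejects with probability tending to one.*

One may always take $\lambda=2$. Since the sequence $g_n$ is arbitrary, part (i) is a uniform statement. Its condition concerns smoothing bias: $d(\theta)=0$ means that the smoother, applied to noiseless data, satisfies the constraints.

## 4. Three Illustrations

In this section A1 holds and $g$ is a constant with $g^{\mathcal D}=0$, so the null hypothesis is true. We fix $0<\nu<1/(3r)$. For monotonicity, the bandwidth prescribed by DPR is $h\asymp n^{-\nu}$ with $\nu=1/(3r+2)$.

### 4.1. Regression splines

Suppose that the constraints involve derivatives of order at most $m$ and are imposed on all of $[0,1]^r$. Fit tensor-product splines of a fixed degree greater than $m$ by least squares. Use $L$ equal knot intervals in each coordinate, where $L\to\infty$ and $L=O(n^\nu)$.

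We assume that $n^{-1}\sum_if(\mathbf X_i)^2\asymp\int f^2$ uniformly over the splines $f$. We also assume that some fixed polynomial $e$ in the spline space has $e^{\mathcal D}>0$ on the cube.

**Theorem 5.** *Under these conditions, the following hold.*

(i) *If $r>4m$, then $\pi_n\to1$. If $r=4m$, then $\liminf\pi_n>\alpha$.*

(ii) *For monotonicity in all $r$ coordinates, $\pi_n\to\alpha$ if and only if $r\le3$.*

Thus the test of nonnegativity fails completely in every dimension, and the test of monotonicity does so with five or more predictors.

### 4.2. Kernel regression with constraints on a grid

Let the design be a regular grid, or a random sample from a continuous positive density on the cube. Use the Nadaraya–Watson estimator with $h\asymp n^{-\nu}$ and $K(\mathbf x)=\prod_kK_0(x_k)$. Here $K_0$ is a symmetric, compactly supported, continuously differentiable density.

Impose monotonicity in the first $q\ge1$ coordinates on a finite set $\mathcal G$ inside a fixed compact subset of $(0,1)^r$. As in Assumption A2 of DPR, let $|\mathcal G|\to\infty$, and let the minimum spacing of $\mathcal G$ divided by $h$ tend to infinity.

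With $Z,Z'$ independent standard normal variables, define

$$c_1=\frac{\int\partial_1K\,(K*\partial_1K)}{\int(\partial_1K)^2},\qquad c_2=\frac{\int(K*\partial_1K)^2}{\int(\partial_1K)^2},\qquad\gamma=2E\big\{c_1Z_++(1+c_2-c_1^2)^{1/2}Z'\big\}_-^2.$$

**Theorem 6.** *Under these conditions, $D(p^*)/D(\hat p)\to\gamma$ in probability. Hence $\pi_n\to1$ if $\gamma<1$, and $\pi_n\to0$ if $\gamma>1$. If $K_0$ is the quadratic B-spline density, then $\gamma<1$ for every $r$.*

With that kernel and their bandwidth and grid, the assumptions of DPR hold and their test has asymptotic size one. This does not conflict with their simulation of an inequality null, in which the constraint binds at a single point.

### 4.3. Kernel regression with constraints everywhere

The failure is not confined to coarse grids. Let the design consist of the midpoints of $n$ equal subcubes, and let $h\asymp n^{-\nu}$. Let $\varphi_{\mathbf j}(\mathbf x)\propto\prod_k\cos(\pi j_kx_k)$ be the orthonormal cosine basis of $L_2[0,1]^r$. Take

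$$A_i(\mathbf x)=\sum_{0\le j_1,\dots,j_r<n^{1/r}}w_{\mathbf j}\,\varphi_{\mathbf j}(\mathbf x)\varphi_{\mathbf j}(\mathbf X_i),\qquad w_{\mathbf j}=e^{-\pi^2h^2\|\mathbf j\|^2/2}.\tag{4.1}$$

This is the Gaussian kernel estimator with reflection at the boundary, computed by the discrete cosine transform.

**Theorem 7.** *For the estimator (4.1), impose monotonicity in the first $q\ge1$ coordinates on all of $[0,1]^r$. Then $\pi_n\to1$ for every $r\ge1$.*

With one predictor, the same test of the same hypothesis is therefore asymptotically exact at a constant when it uses splines, and rejects with probability tending to one when it uses this kernel.

## 5. Discussion

At the vertex of a cone, resampling from the constrained fit is accurate when the squared bias of that fit is small compared with the standard deviation of the statistic. Both quantities can be computed by simulation from the cone alone.

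The results have limits. Theorem 1 concerns the vertex, and Theorems 3 and 5–7 concern constant regression functions. Failure at such a point establishes failure of size control, but exactness there does not establish control over the whole null hypothesis. The inflated test gives that control under the conditions of Theorems 2 and 4, and it can be quite conservative for a particular cone. Finally, our bandwidth range includes that of DPR for monotonicity, but it excludes the estimation-optimal order $n^{-1/(r+4)}$ when $r\ge2$.

## Supplementary Material

Unless another argument is shown, $u=u(\xi)$, $v'=v(\xi')$, and $b=Ev(\xi)=-Eu$. Thus $\beta=\|b\|^2$. We repeatedly use the Gaussian Poincaré inequality $\operatorname{var}F(\xi)\le E\|\nabla F(\xi)\|^2$.

### S1. Proof of Theorem 1

*Step 1: the bias controls the nonlinearity.* The map $v(\cdot)$ is 1-Lipschitz and is the gradient of the convex function $d^2/2$. Its Jacobian $J$ therefore exists almost everywhere, is symmetric, and satisfies $0\preceq J\preceq I$. Put $\bar J=EJ(\xi)$.

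Expand $v(\xi)=\sum_{k\ge0}v_k(\xi)$ by degree in Hermite polynomials, and let $a_k=E\|v_k\|^2$. Then $v_0=b$, $v_1=\bar J\xi$, $a_0=\beta$, and $\sum_ka_k=\delta$. Since $u=\xi-v(\xi)$, the components of $u$ are $(I-\bar J)\xi$ in degree one and $-v_k$ in every other degree.

Let $\xi_\rho=\rho\xi+(1-\rho^2)^{1/2}\xi'$ for $0\le\rho\le1$, and let $\chi=\operatorname{tr}\bar J(I-\bar J)$. Polarity and Mehler's formula give

$$0\ge E\langle u(\xi),v(\xi_\rho)\rangle=-\beta+\rho\chi-\sum_{k\ge2}\rho^ka_k.$$

Equality holds at $\rho=1$, so $\chi=\beta+\sum_{k\ge2}a_k$. Substituting, we get $\sum_{k\ge2}(\rho-\rho^k)a_k\le(1-\rho)\beta$. Divide by $1-\rho$ and let $\rho\uparrow1$ to obtain

$$\sum_{k\ge2}(k-1)a_k\le\beta,\qquad\chi\le2\beta.\tag{S.1}$$

Because $\rho-\rho^k\le\rho(1-\rho)(k-1)$, it follows that

$$E\langle v(\xi),v(\xi_\rho)\rangle=\rho\delta+(1-\rho)\beta-\sum_{k\ge2}(\rho-\rho^k)a_k\ge\rho\delta+(1-\rho)^2\beta.\tag{S.2}$$

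*Step 2: the mean.* Convexity of $d^2$ gives $T^*\ge T'+2\kappa\langle v',u\rangle$. Taking expectations yields $\Gamma\le2\kappa\beta$.

For the lower bound assume $\kappa>0$. Take $\rho=2\kappa/5$ and $t=\rho(1-\rho^2)^{-1/2}$, so that $t\le\kappa$. The point $u(t\xi+\xi')+(\kappa-t)u$ lies in $C$. Subtracting it from $\kappa u+\xi'$ leaves $(t/\rho)v(\xi_\rho)-tv(\xi)$. By (S.2),

$$ET^*\le t^2\Big[\frac{\delta}{\rho^2}+\delta-\frac2\rho\{\rho\delta+(1-\rho)^2\beta\}\Big]=\delta-\frac{2\rho(1-\rho)}{1+\rho}\beta\le\delta-\frac{\kappa\beta}3.$$

*Step 3: the variance.* Put $H=T'-T^*$ and $v^*=v(\kappa u+\xi')$. By polarity,

$$T^*=\langle v^*,\kappa u+u(\xi')+v'\rangle\le\langle v^*,v'\rangle.$$

Hence $\|v^*-v'\|^2\le H$, and in particular $H\ge0$.

The gradients of $H$ in $\xi'$ and in $\xi$ are $2(v'-v^*)$ and $-2\kappa\{I-J(\xi)\}v^*$. The Poincaré inequality gives $\operatorname{cov}(v')\preceq EJ^2\preceq\bar J$. By independence and (S.1),

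$$E\|\{I-J(\xi)\}v'\|^2\le\operatorname{tr}\{(I-\bar J)(bb^T+\bar J)\}\le\beta+\chi\le3\beta.$$

A second use of the Poincaré inequality gives $\operatorname{var}H\le4\Gamma+8\kappa^2(\Gamma+3\beta)\le48\kappa\beta$.

*Step 4: the rejection probability.* Pass to a subsequence on which $\Gamma/\tau\to\ell\in[0,\infty]$. We have $\operatorname{var}H\le144\Gamma$ and $\tau\to\infty$, so $H/\tau\to\ell$ in probability.

Suppose $\ell<\infty$. By (2.3), the conditional law of $(T^*-\delta)/\tau$ tends in probability to $N(-\ell,1)$. The $P$ value then converges in distribution to $1-\Phi(Z+\ell)$, with $Z$ standard normal. If $\ell=\infty$, it tends to zero in probability. This proves the formula. The equivalences follow from $\Gamma\asymp\kappa\beta$ and $\tau\asymp\sqrt\delta$. ∎

### S2. Proof of Theorem 2

**Lemma S1.** *Let $R$ be a measurable real function, let $0\le\rho\le1$, and put $P_0(\xi)=P\{R(\xi_\rho)\ge R(\xi)\mid\xi\}$. Then $P\{P_0(\xi)\le\alpha/2\}\le\alpha$.*

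*Proof.* Let $A=\{P_0\le\alpha/2\}$. The pair $(\xi,\xi_\rho)$ is exchangeable, so

$$\frac\alpha2P(\xi\in A)\ge P\{\xi\in A,\ \xi_\rho\in A,\ R(\xi_\rho)\ge R(\xi)\}\ge\frac12P(\xi\in A,\ \xi_\rho\in A).$$

By Mehler's formula, the last probability is at least $P(\xi\in A)^2$. ∎

(i) The function $t\mapsto d(\hat\theta+t\xi')$ is convex, nonnegative, and zero at $t=0$. It is therefore nondecreasing for $t\ge0$, and we may take $\lambda=\sqrt3$. Now $\xi+\sqrt3\xi'=2\xi_{1/2}$. The triangle inequality, the convexity of $d$, and $d(\theta)=0$ give

$$d(\hat\theta+\sqrt3\xi')\ge d(\theta+2\xi_{1/2})-d(Y)\ge2d(\theta+\xi_{1/2})-d(\theta+\xi).$$

Thus $\hat P_\lambda\ge P_0(\xi)$ for $R=d(\theta+\cdot)$ and $\rho=1/2$, and Lemma S1 applies.

(ii) Take $C=\{(y_0,\bar y)\in\mathbb R\times\mathbb R^k:y_0\ge\eta\|\bar y\|\}$, with $\eta>0$ fixed and $k\to\infty$. Put $c=(1+\eta^2)^{-1}$. Outside $C^\circ$ we have $d(y)=\sqrt c\,(\eta\|\bar y\|-y_0)_+$.

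With probability tending to one, $u=(u_0,\bar u)$ satisfies $u_0=\eta\|\bar u\|$. Also $\|\bar u\|/\sqrt k\to c$ in probability. The law of large numbers then gives

$$d(u+\lambda\xi')/d(\xi)\to(c^2+\lambda^2)^{1/2}-c.$$

This limit is below one when $\lambda^2<1+2c$, which holds for small $\eta$. ∎

### S3. Proof of Theorem 3

Define the seminorm $[y]=\sup\{|\langle v,y\rangle|:v\in C^\circ,\ \|v\|\le1\}$. Then $|d(y)-d(y')|\le[y-y']$. By A2,

$$[y]+[Wy]\lesssim\|\Pi y\|+n^{-2}\|y\|.\tag{S.3}$$

The next lemma is a conic form of the duality for Euclidean likelihood (Owen (1991)). Put $L_yv=vy-n^{-1}\langle v,y\rangle\mathbf 1$.

**Lemma S2.** *Suppose that $L_yv\ne0$ for all nonzero $v\in C^\circ$. For every $x\in\mathbb R^n$,*

$$\min\{\|w\|:w\perp\mathbf 1,\ x-wy\in C\}=R_y(x):=\sup_{0\ne v\in C^\circ}\frac{\langle v,x\rangle_+}{\|L_yv\|}.$$

*The minimizer is $L_y\hat v$, for some $\hat v\in C^\circ$ with $\langle\hat v,x-yL_y\hat v\rangle=0$.*

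*Proof.* The function $2\langle v,x\rangle-\|L_yv\|^2$ attains its maximum over $C^\circ$ at some $\hat v$. The first-order conditions are $\langle v,x\rangle\le\langle L_yv,L_y\hat v\rangle$ for $v\in C^\circ$, with equality at $\hat v$. A vector $w\perp\mathbf 1$ is feasible exactly when $\langle v,x\rangle\le\langle L_yv,w\rangle$ for all $v\in C^\circ$. So $L_y\hat v$ is feasible, and every feasible $w$ has $\|w\|\ge R_y(x)\ge\|L_y\hat v\|$. ∎

**Lemma S3.** *Suppose that A2 holds, and that $\zeta\in\mathbb R^n$ has independent entries with mean zero, variance one, and bounded third absolute moments. Then $\zeta$ can be coupled with a standard normal $\xi$ so that $E\|\Pi(\zeta-\xi)\|\to0$, at a rate depending on $\zeta$ only through the moment bound.*

*Proof.* This is the standard semigroup form of Stein's method; compare Götze (1991). Write $\Pi=UU^T$ with $U^TU=I_N$, and let $U_i$ be the rows of $U$. Put $V=U^T\zeta$. For a 1-Lipschitz $f$ on $\mathbb R^N$, let $f_t$ be its Ornstein–Uhlenbeck evolution.

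The third derivative of $f_t$ has operator norm $\lesssim e^{-3t}/(1-e^{-2t})$. A Taylor expansion that leaves out one summand of $V$ at a time gives

$$\Big|\frac{\mathrm d}{\mathrm dt}Ef_t(V)\Big|=\big|E\{\operatorname{tr}\nabla^2f_t(V)-\langle V,\nabla f_t(V)\rangle\}\big|\lesssim\frac{e^{-3t}}{1-e^{-2t}}\sum_i\|U_i\|^3.$$

Also $\sum_i\|U_i\|^3\le N\sqrt\Lambda$ and $|Ef(V)-Ef_{1/n}(V)|\lesssim(N/n)^{1/2}$. Integrate over $t\ge1/n$. The 1-Wasserstein distance from $V$ to $N(0,I_N)$ is then $\lesssim N\sqrt\Lambda\log n+(N/n)^{1/2}\to0$. Take an optimal coupling, and complete $\xi$ with an independent normal vector in the null space of $\Pi$. ∎

*Step 1: removing the random metric.* Let $y$ be a random response vector and $\Delta=\operatorname{diag}(y_i^2/s^2-1)$. Suppose that

$$\|\Pi\Delta\Pi\|=o_p(N^{-1/2}),\qquad\|\Delta\|=O_p(n^{1/2}),\qquad[y]=O_p(N^{1/2}).\tag{S.4}$$

By A2(ii), uniformly over $v\in C^\circ$ and $w\in\mathbb R^n$,

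$$|\langle w,\Delta v\rangle|\le\{o_p(N^{-1/2})\|w\|+O_p(n^{1/2})\|(I-\Pi)w\|\}\|v\|.\tag{S.5}$$

Consequently, uniformly on $C^\circ$,

$$\|L_yv\|^2=s^2\|v\|^2+s^2\langle v,\Delta v\rangle-n^{-1}\langle v,y\rangle^2=s^2\|v\|^2\{1+o_p(N^{-1/2})\}.$$

Apply Lemma S2 with $x=y$ and $w=\mathbf 1-np$. The minimum $D$ in (2.1) satisfies

$$sn\sqrt D=d(y)+o_p(1).\tag{S.6}$$

Put $\tilde v=s^2\hat v$. Then $\|\tilde v\|=O_p(N^{1/2})$ and $nD=O_p(N/n)$. The reweighted data are

$$\hat z=(1+nD)y-\tilde v-\Delta\tilde v.\tag{S.7}$$

Since $\hat z\in C$ and $\langle\hat z,\tilde v\rangle=0$, Moreau's decomposition gives $\tilde v=v\{(1+nD)y-\Delta\tilde v\}$. Projections onto convex sets satisfy

$$\|v(x)-v(x')\|^2\le\langle v(x)-v(x'),x-x'\rangle.\tag{S.8}$$

For $w=\tilde v-(1+nD)v(y)$, this and (S.5) give $\|w\|^2\le-\langle w,\Delta\tilde v\rangle\le o_p(1)\|w\|+o_p(1)$. Hence

$$\|\tilde v-v(y)\|=o_p(1).\tag{S.9}$$

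*Step 2: the sample.* For $y=Y$, the expected squared Frobenius norm of $\Pi\Delta\Pi$ is $\lesssim\sum_i\Pi_{ii}^2\le N\Lambda=o(1/N)$. By A1, $\|\Delta\|=O_p(n^\eta)$ for every $\eta>0$. Since $\pm\mu\mathbf 1\in C$, we have $v(Y)=v(\varepsilon)$ and $[Y]=[\varepsilon]=O_p(N^{1/2})$. So (S.4) holds.

By (S.7),

$$\hat z-u(\varepsilon)=(1+nD)\mu\mathbf 1+nD\varepsilon+\{v(\varepsilon)-\tilde v\}-\Delta\tilde v.$$

Take the inner product with $W^Tv$ for a unit vector $v\in C^\circ$. The first term contributes zero and the second $O_p(N/\sqrt n)$. The last two contribute $o_p(1)$, by (S.9) and (S.5). Thus

$$[W\hat z-Wu(\varepsilon)]=o_p(1).\tag{S.10}$$

Each row of $W$ has norm at most $\sqrt\Lambda$. Rosenthal's inequality and a union bound give $\|W\varepsilon\|_\infty=O_p(n^\eta\sqrt\Lambda)$. With $\eta$ small, (S.7) now yields

$$\|W\hat z-\mu\mathbf 1\|_\infty=O_p\big(N/n+n^\eta\sqrt{N\Lambda}\big)=o_p(N^{-1/2}).\tag{S.11}$$

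*Step 3: the resample.* By (S.11), the centered residuals have standard deviation $\sigma_*=\sigma+o_p(N^{-1/2})$. Their fourth moment is $O_p(1)$, and their largest absolute value is $O_p(n^\eta)$.

For $y=Y^*$, the conditional mean of $\Delta$ therefore has norm $o_p(N^{-1/2})$. Its centered part is bounded as in Step 2. By (S.3) and (S.10), $[Y^*]=O_p(N^{1/2})$. So (S.4) holds again, and (S.6) gives

$$snD(\hat p)^{1/2}=d(\varepsilon)+o_p(1),\qquad snD(p^*)^{1/2}=d\{Wu(\varepsilon)+\varepsilon^*\}+o_p(1).$$

*Step 4: coupling.* Use Lemma S3 to couple $\varepsilon/\sigma$ with $\xi$. Conditionally on $(Y,\xi)$, use it again to couple $\varepsilon^*/\sigma_*$ with $\xi'$.

By (S.8) and A2(ii), $\|v(\varepsilon/\sigma)-v(\xi)\|=o_p(1)$. By (S.3), each of

$$[\varepsilon/\sigma-\xi],\qquad[Wu(\varepsilon/\sigma)-Wu(\xi)],\qquad[\varepsilon^*/\sigma-\xi']$$

is then $o_p(1)$. This proves (i).

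Since $d(\xi)=O_p(\tau)$, squaring the approximation produces an error $o_p(\tau)$. So (ii) follows from (2.3).

For a series estimator, $W$ is an orthogonal projection whose range contains $C^\circ$. Hence $d(Wu+\xi')=d(u+\xi')$, which is $O_p(\tau)$. Part (iii) follows as in Step 4 of Section S1. ∎

### S4. Proof of Theorem 4

Put $\|v\|_\theta^2=\|L_\theta v\|^2+\sigma^2\|v\|^2$. This is $\asymp\|v\|^2$, because the entries of $\theta$ are bounded. We have

$$\|L_Yv\|^2-\|v\|_\theta^2=\sum_iv_i^2(Y_i^2-EY_i^2)-n^{-1}\{2\langle v,\theta\rangle\langle v,\varepsilon\rangle+\langle v,\varepsilon\rangle^2\}.$$

This difference is $o_p(1)\|v\|^2$ uniformly on $C^\circ$. For the first term use the Frobenius bound and (S.5) as in Section S3. For the second use $[\varepsilon]=O_p(N^{1/2})$.

Define $R$ as $R_Y$ was defined, with $\|v\|_\theta$ in the denominator. Then $R_Y=\{1+o_p(1)\}R$ uniformly. Both functions are sublinear and vanish on $C$, and $R\asymp d$. By Lemma S2,

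$$\hat R:=nD(\hat p)^{1/2}=R_Y(Y),\qquad R^*:=n(D_\lambda^*)^{1/2}=R_Y(\hat z+\lambda\hat\sigma\xi'),\qquad R_Y(Y-\hat z)\le\hat R.$$

(i) Couple $\varepsilon/\sigma$ with $\xi$ by Lemma S3, independently of $\xi'$. Fix $\lambda_0\in(\sqrt3,\lambda)$ and put $\ell=(1+\lambda_0^2)^{1/2}>2$. With probability tending to one, $\lambda\hat\sigma\ge\lambda_0\sigma$. Arguing as in Section S2 and using $R(\theta)\to0$, we get

$$R^*\ge R_Y(Y+\lambda_0\sigma\xi')-\hat R\ge\{\ell-o_p(1)\}R(\theta+\sigma\xi_{1/\ell})-\hat R-o_p(1).$$

The $o_p(1)$ terms depend only on $(Y,\xi)$. Whenever $R(\theta+\sigma\xi_{1/\ell})\ge R(\theta+\sigma\xi)$, it follows that

$$R^*\ge\{\ell-1-o_p(1)\}\hat R-o_p(1).$$

Fix $\eta>0$. Outside an event of probability $o(1)$, $\hat R\ge\eta$ therefore implies $\hat P_\lambda\ge P_0(\xi)$. Here $P_0$ is as in Lemma S1, for the function $R(\theta+\sigma\,\cdot)$ and $\rho=1/\ell$. The probability of rejecting with $\hat R\ge\eta$ is thus at most $\alpha+o(1)$.

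If $\hat R=0$, then $\hat P_\lambda=1$. If $0<\hat R<\eta$, then $\langle\hat v,\hat z\rangle=0$ gives $R^*\ge\lambda\hat\sigma\langle\hat v,\xi'\rangle/\|L_Y\hat v\|$. With probability tending to one, the right side is conditionally centered normal with standard deviation at least a constant $c>0$. Hence $\hat P_\lambda\ge1-\Phi(\eta/c)$, which exceeds $\alpha/2$ for small $\eta$.

(ii) Taking the fixed direction $v(\theta)$ in the supremum gives $\hat R\gtrsim d(\theta)-O_p(1)$. On the other hand, $R^*\le R_Y(\lambda\hat\sigma\xi')=O_p(\sqrt\delta)$, and $\delta\ge1/2$. So $\hat P_\lambda\to0$ in probability. ∎

### S5. Proof of Theorem 5

Take $\Pi=W$. Then $N\asymp L^r$, and we may take $\Lambda\asymp N/n$, so A2 holds.

Identify a spline $f=\sum_jf_jB_j$, written in the B-spline basis, with the vector $(f(\mathbf X_i)/\sqrt n)_{i\le n}$. The standard properties of B-splines give

$$\|f\|^2\asymp N^{-1}\sum_jf_j^2,\qquad\|f^{\mathcal D}\|_\infty\lesssim L^m\max_j|f_j|.$$

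Write $\Pi\xi=\sum_j\eta_jB_j$. The covariance matrix of the normal vector $\eta$ has eigenvalues of order $N$.

*The order of $\delta$.* Choose $\asymp N$ cell centers so that no B-spline is nonzero at two of them. At the $k$th center, the first constraint is a linear inequality in the coefficients. It is nontrivial because $e^{\mathcal D}>0$, so it has a unit normal $l_k$. The vectors $l_k$ have disjoint supports. Hence $T\gtrsim N^{-1}\sum_k\langle l_k,\eta\rangle_-^2$ and $\delta\gtrsim N$. Also $\delta\le N$.

*A lower bound for $\beta$.* Let $\zeta=\sum_j\eta_j1(|\eta_j|\le A\sqrt N)B_j$. For a large constant $A$ we have $E\|\Pi\xi-\zeta\|^2\le\delta/4$. Since $\delta=E\langle v(\xi),\Pi\xi\rangle$, the Cauchy–Schwarz inequality gives $E\langle v(\xi),\zeta\rangle\ge\delta/2$.

There is a nonrandom $t\asymp\sqrt NL^m$ for which $\zeta+te\in C$. By polarity,

$$\delta/2\le-t\langle b,e\rangle\lesssim\sqrt NL^m\sqrt\beta.$$

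Thus $\beta\gtrsim L^{r-2m}$ and $\beta/\sqrt\delta\gtrsim L^{r/2-2m}$. Part (i) follows from Theorem 3(iii) and Theorem 1(i). Taking $m=1$ also gives the "only if" in part (ii).

*An upper bound for $\beta$ under monotonicity.* We have

$$\sqrt\beta\le E\|\Pi u\|=E\sup\{\langle f,\xi\rangle:f\text{ a monotone spline},\ \|f\|\le1\}.$$

Evaluate the splines on a regular lattice with a fixed, sufficiently large number of points per cell. After normalization, this linear map changes norms by bounded factors, and it sends monotone splines to monotone arrays. The Sudakov–Fernique inequality gives $\beta\lesssim\delta_0$. Here $\delta_0$ is the expected squared norm of the projection of a standard normal array onto the cone of monotone arrays.

For a lattice of side $\asymp L$, it is known that $\delta_0\lesssim\max(1,L^{r-2})(\log L)^8$. This is classical for $r=1$; see Chatterjee, Guntuboyina, and Sen (2018) for $r=2$ and Han et al. (2019) for $r\ge3$. For $r\le3$ the bound is $o(L^{r/2})$, so $\pi_n\to\alpha$. ∎

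### S6. Proof of Theorem 6

Let $f$ be the design density, with $f=1$ for a regular grid. Fix $\eta>0$. Every cube of side $\eta h$ in $[0,1]^r$ contains $n(\eta h)^r\{f(\mathbf x)+o(1)\}$ design points, uniformly in its center $\mathbf x$. For a random design this holds almost surely, by Bernstein's inequality and the Borel–Cantelli lemma.

Kernel sums can therefore be approximated uniformly by integrals. In particular, $W$ has bounded row and column sums, and its entries are nonnegative and $O\{(nh^r)^{-1}\}$. So $\|W\|=O(1)$ and $(WW^T)_{ii}\lesssim(nh^r)^{-1}$.

For $\mathbf x\in\mathcal G$ and $k\le q$, let $a_{\mathbf x,k}$ be the unit vector in the direction of $(\partial_kA_i(\mathbf x))_{i\le n}$. Differentiating the denominator of the estimator contributes a negligible term, since $\int\partial_kK=0$. Up to a common factor of order $(nh^r)^{-1/2}$, the $i$th entries of $a_{\mathbf x,k}$ and $W^Ta_{\mathbf x,k}$ are

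$$\partial_kK\{(\mathbf x-\mathbf X_i)/h\}+o(1)\qquad\text{and}\qquad(K*\partial_kK)\{(\mathbf x-\mathbf X_i)/h\}+o(1).$$

They vanish unless $\|\mathbf X_i-\mathbf x\|\lesssim h$. Vectors attached to different grid points thus have disjoint supports for large $n$.

At each grid point, the Gram matrix of these $2q$ vectors converges, uniformly over $\mathcal G$. By parity its limit is block diagonal, with $q$ blocks

$$\begin{pmatrix}1&c_1\\c_1&c_2\end{pmatrix}.$$

These blocks are nonsingular. Otherwise the Fourier transform of $K$ would take only the values $0$ and $c_1$, which is impossible for a density. Let $\Pi$ project onto the span of all these vectors. Then $N=2q|\mathcal G|\lesssim h^{-r}$, and we may take $\Lambda\asymp(nh^r)^{-1}$. So A2 holds.

Each of $d(\xi)^2$ and $d(Wu+\xi')^2$ is a sum over $\mathcal G$ of independent terms with bounded variances. The mean of each term depends continuously on the local Gram matrix, so we may compute it at the limit.

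There, for $a=a_{\mathbf x,k}$, we can write $\langle a,\xi\rangle=Z$ and $\langle W^Ta,\xi\rangle=c_1Z+(c_2-c_1^2)^{1/2}Z''$, with $Z,Z''$ independent standard normal variables. Projection onto $C$ adds $Z_-a$ to $\xi$. Hence

$$\langle a,Wu\rangle=c_1Z_++(c_2-c_1^2)^{1/2}Z''.$$

After division by $q|\mathcal G|$, the two sums tend in probability to $1/2$ and $\gamma/2$. Theorem 3(i) now gives $D(p^*)/D(\hat p)\to\gamma$.

It remains to treat the B-spline kernel. For $x\ge0$ we have $(x+y)_-^2\le(x+y)^21(y<0)$. If $c_1>0$, this gives

$$\gamma\le1+c_2-c_1^2/2-2c_1/\pi.$$

So it suffices that $c_2/c_1<2/\pi+c_1/2$.

Let $M_j$ be the $j$-fold convolution of the uniform density on $[-1/2,1/2]$, and let $K_0=M_3$. Then

$$c_1=\frac{M_9''(0)}{M_6''(0)}\Big\{\frac{M_9(0)}{M_6(0)}\Big\}^{r-1},\qquad\frac{c_2}{c_1}=\frac{M_{12}''(0)}{M_9''(0)}\Big\{\frac{M_{12}(0)}{M_9(0)}\Big\}^{r-1}.$$

The values needed are

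$$-M_6''(0)=1,\quad-M_9''(0)=\tfrac{289}{512},\quad-M_{12}''(0)=\tfrac{809}{2160},\quad M_9(0)=\tfrac{259723}{573440},\quad M_{12}(0)=\tfrac{655177}{1663200}.$$

Thus $c_1>0$ and $c_2/c_1<0.67\times0.87^{r-1}$. For $r\ge2$ this is below $2/\pi$. For $r=1$ it is below $2/\pi+c_1/2$. ∎

### S7. Proof of Theorem 7

The vectors $(\varphi_{\mathbf j}(\mathbf X_i)/\sqrt n)_{i\le n}$ form an orthonormal basis of $\mathbb R^n$, and we use coordinates in that basis. Then $W=\operatorname{diag}(w_{\mathbf j})$. With $f_z=\sum_{\mathbf j}w_{\mathbf j}z_{\mathbf j}\varphi_{\mathbf j}$, the cone is

$$C=\{z:\partial_kf_z\ge0\text{ on }[0,1]^r,\ k\le q\}.$$

The function $f_{Wz}$ is obtained from $f_z$ by the Neumann heat flow. Its derivative $\partial_k$ follows the heat flow with Dirichlet conditions in $x_k$ and Neumann conditions in the other coordinates. That flow preserves nonnegativity, so $WC\subset C$.

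*Step 1: a dominating element of $C$.* Let $F$ be the Fejér kernel of period two and order $\lfloor1/h\rfloor$. Let $\psi$ be its convolution with the odd square wave that equals one on $(0,1)$. Then $\psi$ is a sine polynomial with $|\psi|\le1$ and $\psi(x)=\psi(1-x)$. For $0\le x\le1/2$ and small $h$,

$$\psi(x)=\int_{-x}^xF-\int_{1-x}^{1+x}F\gtrsim\min(1,x/h).$$

Define $e\in C$ by $f_e(\mathbf x)=\sum_{k\le q}\int_0^{x_k}\psi$. Its frequencies are at most $1/h$, where $w_{\mathbf j}\asymp1$. Hence $\|e\|^2\le\langle e,W^{-1}e\rangle\lesssim1$.

For any $z$, put $S(z)=\max_k(\|\partial_kf_z\|_\infty+h\|\partial_k^2f_z\|_\infty)$. The derivative $\partial_kf_z$ vanishes where $x_k\in\{0,1\}$, so $|\partial_kf_z(\mathbf x)|\lesssim S(z)\psi(x_k)$. Therefore $cS(z)e\pm z\in C$ for a constant $c$, and

$$|\langle v,z\rangle|\lesssim S(z)\,|\langle v,e\rangle|\qquad(v\in C^\circ).\tag{S.12}$$

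*Step 2: Assumption A2.* Let $\Pi$ retain the frequencies with $\|\mathbf j\|\le h^{-1}\log n$. For a unit vector $z$ with $\Pi z=0$, $S(z)$ is smaller than any power of $1/n$. Since $W$ commutes with $\Pi$, (S.12) gives A2(ii). The other parts hold with $N\asymp(h^{-1}\log n)^r$ and $\Lambda\asymp N/n$. By (S.3), $\delta\lesssim N$.

*Step 3: the smoothed bias is large.* Put $\beta_W=\langle b,Wb\rangle$ and $\mathbf i=(1,0,\dots,0)$. The Cauchy–Schwarz and Poincaré inequalities give

$$E\langle v(\xi),e\rangle^2+Eu_{\mathbf i}^2\lesssim\beta_W+1.\tag{S.13}$$

Let $\omega>1/h$ solve $\omega e^{-\pi^2h^2\omega^2/2}=1$, so that $\omega\asymp h^{-1}(\log n)^{1/2}$. Consider the band

$$\mathcal B=\{\mathbf j:\ \omega\le\|\mathbf j\|\le\omega+(h^2\omega)^{-1},\ j_1\ge\|\mathbf j\|/2\}.$$

It has $|\mathcal B|\asymp h^{-r}(\log n)^{r/2-1}$ elements. On $\mathcal B$ we have $w_{\mathbf j}\asymp w_{\mathbf j-2\mathbf i}\asymp1/\omega$.

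Put $G=\sum_{\mathbf j\in\mathcal B}\xi_{\mathbf j}\varphi_{\mathbf j-\mathbf i}$, and define a random vector $\zeta$ by

$$\langle z,\zeta\rangle=-\int\partial_1f_z(\mathbf x)\sin(\pi x_1)G(\mathbf x)\,\mathrm d\mathbf x=\frac\pi2\sum_{\mathbf j\in\mathcal B}\xi_{\mathbf j}\{j_1w_{\mathbf j}z_{\mathbf j}-(j_1-2)w_{\mathbf j-2\mathbf i}z_{\mathbf j-2\mathbf i}\}.$$

The last expression shows that $E\langle\xi,\zeta\rangle\asymp|\mathcal B|$. Because $\partial_1f_u\ge0$, the integral shows that $|\langle u,\zeta\rangle|\lesssim\|G\|_\infty|u_{\mathbf i}|$.

The functions $G$, $\partial_kf_\zeta$, and $\omega^{-1}\partial_k^2f_\zeta$ are Gaussian trigonometric polynomials of degree at most $n$, with pointwise variances $\lesssim|\mathcal B|$. By Bernstein's inequality for trigonometric polynomials, their suprema are comparable to maxima over polynomially many points. Hence

$$E\|G\|_\infty^2+ES(\zeta)^2\lesssim|\mathcal B|(\log n)^2.$$

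Now write $\xi=u+v(\xi)$, and use (S.12), (S.13), and the Cauchy–Schwarz inequality. This gives

$$|\mathcal B|\lesssim|\mathcal B|^{1/2}(\log n)(\beta_W+1)^{1/2},$$

so $\beta_W\gtrsim h^{-r}(\log n)^{-3}$.

*Step 4: conclusion.* For $0\le t\le1$, the point $u(\xi')+(1-t)Wu$ lies in $C$. Hence

$$E\,d(Wu+\xi')^2\le E\|v'+tWu\|^2=\delta-2t\beta_W+t^2E\|Wu\|^2.$$

Since $\operatorname{cov}(u)\preceq I$ and $W^2\preceq W$, we have $E\|Wu\|^2\le\beta_W+\operatorname{tr}W^2$. Also $\operatorname{tr}W^2\lesssim h^{-r}$. Taking $t=\beta_W/(\beta_W+\operatorname{tr}W^2)$ gives

$$\Gamma_W:=\delta-E\,d(Wu+\xi')^2\gtrsim h^{-r}(\log n)^{-6}.$$

By Step 2, $\Gamma_W/\sqrt\delta\to\infty$. Both $d(\xi)$ and $d(Wu+\xi')$ have bounded variance, by the Poincaré inequality. Therefore

$$d(\xi)-d(Wu+\xi')\ge\sqrt\delta-\sqrt{\delta-\Gamma_W}-O_p(1)\to\infty$$

in probability. By Theorem 3(i), $P\{D(p^*)\ge D(\hat p)\}\to0$, and so $\pi_n\to1$. ∎
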